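\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}

\title{On the Approximability of Fair Allocation under Submodular Valuations with Few Marginal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fair allocation of $m$ indivisible goods among $n$ agents with monotone submodular valuations in which an item's marginal value drops at most $k$ times as a bundle grows. This includes all valuations with at most $k$ distinct positive marginal values. For unrestricted submodular valuations, polynomially many value queries cannot beat the ratio $1-1/e$, even when items are small.
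We show that few values break this barrier for all agents at once. Given attainable target utilities, our randomized polynomial-time algorithm finds one allocation in which \emph{every} agent receives a $1-1/e+\Omega(1/k)$ fraction of her target, less $O(k\log^5(n+m))$ times the value of her best item. We obtain this ratio for max egalitarian welfare up to the additive term, and for max Nash welfare whenever some allocation gives each agent $\Omega(k^3\log^5(n+m))$ times the value of her best item.
We also show that the order $1/k$ is optimal among algorithms whose query bound is a polynomial of degree independent of $k$.
\end{abstract}

\section{Introduction}

Agents who share indivisible goods rarely report precise numbers. A student may grade a course as essential, useful or irrelevant, and the grade may slip once she holds a similar course. Such preferences are modeled by \emph{$A$-submodular} valuations, whose marginal values lie in a small set $A$. For $A=\{0,1\}$ and for $A=\{1,b\}$ with $b$ an integer, max Nash welfare and max egalitarian welfare allocations can be found efficiently \cite{BEF,CVZick}. Fitzsimmons, Viswanathan and Zick \cite{FVZ} proved that a third value ends this: both objectives are APX-hard for every three non-negative values, already for additive valuations. They also asked how the difficulty grows between additive and submodular valuations.

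With exact algorithms ruled out, the reference point is $1-1/e$. When items are small compared with bundles, this ratio can be approached for all agents simultaneously under any monotone submodular valuations \cite{CVZ,CKKM}. It cannot be exceeded with polynomially many value queries \cite{MSV}. However, the instances behind that lower bound use unboundedly many marginal values. This leads to the following question:

\begin{quote}
\emph{Does having few marginal values let us promise every agent more than $1-1/e$, and how much more?}
\end{quote}

\subsection{Our Results}

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Valuation Class & Algorithm & Limit\\
\midrule
$\{0,1\}$-submodular & exact \cite{BEF} & ---\\
\midrule
$A$-submodular, worst $A$ of size $k$ & $\boldsymbol{1-\frac1e+\Omega(\frac1k)}$ & $\boldsymbol{1-\frac1e+O(\frac1{\sqrt k})}$\\
\midrule
$k$-step submodular & $\boldsymbol{1-\frac1e+\Omega(\frac1k)}$ & $\boldsymbol{1-\frac1e+O(\frac1k)}$\\
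\midrule
monotone submodular & $1-\frac1e-\epsilon$ \cite{CVZ,CKKM} & $1-\frac1e$ \cite{MSV}\\
\bottomrule
\end{tabular}
\caption{Value-query ratios for Nash and egalitarian welfare when items are small compared with bundles. Bold entries are proved in Corollaries \ref{cor:mew} and \ref{cor:mnw} and Theorem \ref{thm:lower}. The bold limits concern query bounds whose degree does not depend on $k$.}
\end{table}

The relevant parameter is the number of times a marginal value can change. Call a monotone submodular valuation \emph{$k$-step} if each item's marginal value drops at most $k$ times along any chain of bundles. An $A$-submodular valuation with $A\subseteq\mathbb{R}_{\ge0}$ is $k$-step for $k=|A\setminus\{0\}|$, however far apart the values are.

Our main result (Theorem \ref{thm:main}) takes any attainable utilities $u_1,\dots,u_n$ and finds, with high probability, an allocation $X$ with
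\[
v_i(X_i)\ \ge\ \Big(1-\frac1e+\frac ck\Big)u_i-O\big(k\log^5(n+m)\big)\,a_i\qquad\text{for every agent }i.
\]
Here $a_i$ is the value of $i$'s best single item and $c>0$ is an absolute constant. The constant is extremely small, and we do not optimize it. Some additive term is necessary, since egalitarian welfare is NP-hard to approximate within a factor better than $2$ for additive $\{0,1,2\}$-valuations (see \cite{FVZ}).

The theorem gives the same ratio for egalitarian welfare up to the additive term, and for Nash welfare when items are small. In particular, in the small-item regime one constant above $1-1/e$ serves all non-negative ternary submodular valuations. Theorem \ref{thm:lower} shows that the order $1/k$ is optimal for $k$-step valuations in the same regime, among algorithms whose query bound has degree independent of $k$.

A guarantee on total or expected utility would not suffice here, because it can leave some agents with no improvement at all. We therefore round a fractional allocation in a way that lets each agent improve her own bundle at no expected cost to the others. She may \emph{couple} two items offered to her, keeping exactly one of them at random. The heart of the proof shows that, for $k$-step valuations, independent rounding can be tight only if there are many pairs worth coupling.

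\subsection{Additional Related Work}

Vu et al.\ \cite{VNER} recently resolved the exact $\{-2,0,c\}$ cases left open in \cite{FVZ}. For submodular Nash welfare with no assumption on item sizes, Bei et al.\ \cite{Bei} give a $(3.56+\epsilon)$-approximation.

For utilitarian welfare, the ratio $1-1/e$ is attained by continuous greedy \cite{Von} and by a recent Poisson process algorithm \cite{GKSS}, and beating it is NP-hard in general \cite{KLMM}. Feige and Vondr\'ak \cite{FV} exceed it using demand queries, which we do not use. Bounded curvature also helps \cite{SVW}, but gives nothing once a positive marginal value can fall to zero. The simultaneous $1-1/e-\epsilon$ guarantee mentioned above comes from combining the multi-objective continuous greedy algorithm of \cite{CVZ} with the rounding of \cite{CKKM}, which loses one item per agent. We know of no earlier value-query algorithm that beats it for $k$-step valuations.

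Several ideas are borrowed. The linear bounds $\tau_S$ below and their Poisson analysis are due to Calinescu et al.\ \cite{CCPV}. That coupling never hurts is the principle behind pipage rounding \cite{AS,CCPV}. Gains from strong negative correlation appear in scheduling \cite{BSS} and online matching \cite{FHTZ}. Lemma \ref{lem:booster} is an elementary relative of Bourgain's theorem on coarse thresholds \cite{Fri}; see also \cite{FLMM}. Our lower bound adapts the hidden-partition method of \cite{MSV}.

\section{Preliminaries}

There are $n$ agents and a set $O$ of $m$ items; put $M=n+m$. Each agent $i$ has a monotone submodular valuation $v_i:2^O\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, accessed by value queries. We write $v(T\mid S)=v(S\cup T)-v(S)$, identify an item with its singleton, and let $a_i=\max_o v_i(o)$. Note that $v(o\mid S)=0$ for $o\in S$. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $O$.

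\begin{definition}[$k$-step]
A valuation $v$ is $k$-step if, for every item $o$ and every chain $S_0\subseteq S_1\subseteq\cdots$, the sequence $v(o\mid S_j)$ strictly decreases at most $k$ times.
\end{definition}

We may assume $1\le k\le m$.

\subsection{Fairness Notions (or Objectives)}

\noindent\textbf{Max Nash Welfare (MNW):} maximize $\big(\prod_i v_i(X_i)\big)^{1/n}$.

\noindent\textbf{Max Egalitarian Welfare (MEW):} maximize $\min_i v_i(X_i)$.

\noindent A vector $u\ge0$ is \emph{attainable} if some lottery over allocations gives each agent $i$ expected utility at least $u_i$.

\subsection{Randomized Algorithms and Random Bundles}

``With high probability'' means with probability at least $1-1/M$. Our algorithm estimates expectations of polynomially bounded quantities by sampling, to any inverse-polynomial accuracy and failure probability.

Given $x\in[0,1]^O$, let each item $o$ arrive according to an independent Poisson process of rate $x_o$, and let $\Pi_t$ be the set of items that arrive within time $t$. Every use of this symbol denotes a fresh copy. The function $G(t)=\E\, v(\Pi_t)$ is non-decreasing and concave. For $S\subseteq O$, define the affine function
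\[
\tau_S(z)=v(S)+\sum_{o}z_o\,v(o\mid S).
\]
Submodularity gives $\tau_S(\one_Y)\ge v(Y)$ for every $Y\subseteq O$. While a random set $A_t$ grows by these arrivals,
\begin{equation}\label{eq:ode}
\frac{d}{dt}\Big(e^{t-1}\,\E\, v(A_t)\Big)=e^{t-1}\,\E\,\tau_{A_t}(x).
\end{equation}

Finally, suppose that $p$ and $q$ are each added to a set $B$ with probability $1/2$. Adding exactly one of them, instead of using independent coins, raises the expected value by
\begin{equation}\label{eq:couple}
\tfrac14\big(v(p\mid B)-v(p\mid B\cup q)\big)\ \ge\ 0.
\end{equation}

\section{The Algorithm: \texorpdfstring{$1-1/e+\Omega(1/k)$}{1-1/e+Omega(1/k)} for Every Agent}\label{sec:alg}

We allow a convex set of acceptable targets, since the MNW utilities are not known in advance. A single target vector is a special case.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let all valuations be $k$-step. Let $\U\subseteq\prod_i[0,ma_i]$ be a closed convex set that contains an attainable vector, and over which convex quadratic functions can be minimized in polynomial time. Then a randomized polynomial-time algorithm finds, with high probability, a vector $u\in\U$ and an allocation $X$ such that
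\[
v_i(X_i)\ge\Big(1-\frac1e+\frac ck\Big)u_i-Ck\,a_i\log^5M\qquad\text{for all }i.
\]
\end{theorem}

We discard agents with $a_i=0$ and rescale the others so that $a_i=1$. Fix the constants
\[
\kappa=\tfrac1{400},\qquad r=2/\kappa^2,\qquad \gamma=\tfrac1{256r^3},\qquad \zeta=\gamma\kappa/2,\qquad \eta=\zeta^2\gamma,
\]
and let $L=\lceil2k/\eta\rceil$ and $h=1/(16L)$. Thus $h=\Theta(1/k)$ and $h\le1/k$.

\begin{definition}[Plan]
A \emph{plan} for $x\in[0,1]^O$ consists of bipartite graphs $H_1,\dots,H_L$, each between a left and a right copy of $O$. Every vertex must have \emph{load} $O(\log M)$, where the load is the sum of $hx_q$ over its neighbors $q$.

The plan generates a random bundle. For each $\ell\in\{1,\dots,L\}$ and each item $o$, draw independent Poisson numbers of \emph{left tokens} and \emph{right tokens} for $o$, each with mean $hx_o/8$. Two tokens with index $\ell$ are adjacent if their items are adjacent in $H_\ell$. Two adjacent tokens with no other neighbors form a \emph{couple}. A fair coin keeps exactly one token of each couple, and every other token is kept independently with probability $1/2$. Let $C_\ell$ be the set of items with a kept token of index $\ell$. The bundle is
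\[
C_1\cup\dots\cup C_L\cup\Pi_{127/128},
\]
and its expected value is the \emph{value} of the plan. We call the arrivals in the last term \emph{ordinary}.
\end{definition}

If the graphs are empty, then $C_\ell$ is distributed as $\Pi_{h/8}$ and the bundle as $\Pi_1$. By \eqref{eq:couple}, every plan has value at least $G(1)$. The theorem rests on two lemmas.

\begin{lemma}\label{lem:plan}
There is an absolute constant $c_1>0$ such that, given a $k$-step valuation $v$ with $\max_ov(o)\le1$ and $x\in[0,1]^O$, we can compute a plan for $x$ and an affine function $F$ with polynomially bounded coefficients, where
\begin{enumerate}
\item[(a)] $F(\one_Y)\ge(1-1/e+c_1/k)\,v(Y)-1$ for every $Y\subseteq O$, and
\item[(b)] the plan has value at least $F(x)-1$.
\end{enumerate}
The computation takes polynomial time and fails with any desired inverse-polynomial probability.
\end{lemma}

\begin{lemma}\label{lem:round}
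Suppose $\sum_ix_{io}\le1$ for each item $o$, and each agent $i$ has a plan for $x_i$ of value $V_i$. In polynomial time we can sample an allocation in which, with probability at least $1-1/(2M)$, every agent has utility at least $V_i-O(\sqrt{V_i}\log^{5/2}M+\log^3M)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho=1-1/e+c_1/k$. We maintain a pair $(x,u)$, where $x$ is a fractional allocation and $u\in\U$. Let $u^*\in\U$ be attainable, and let $x^*$ list the assignment probabilities of a lottery attaining it.

In each round, apply Lemma \ref{lem:plan} to every $(v_i,x_i)$ to obtain $F_i$. Since $F_i$ is affine, (a) gives $\rho u_i^*-F_i(x_i^*)\le1$. Suppose that $\rho u_i-F_i(x_i)>2$ for some $i$, and let $w$ be the gradient of this affine function of $(x,u)$. Subtract $w/\|w\|^2$ from $(x,u)$ and project back onto the feasible pairs. The squared distance to $(x^*,u^*)$ falls by at least $1/\|w\|^2$, which is inverse-polynomial. Inverse-polynomial accuracy in the projection therefore suffices, and there are only polynomially many rounds.

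At the end, (b) gives $V_i\ge\rho u_i-3$ for all $i$. Apply Lemma \ref{lem:round}. Its error term is at most $\frac{c_1}{2k}V_i+O(k\log^5M)$, so the theorem holds with $c=c_1/2$.
\end{proof}

\begin{corollary}\label{cor:mew}
When agents have $k$-step valuations, we can compute in polynomial time, with high probability, an allocation of egalitarian welfare at least $(1-1/e+c/k)\OPT-O(k\log^5M)\max_ia_i$.
\end{corollary}
\begin{proof}
Run the algorithm with a common target for each multiple of $\max_ia_i$ up to $m\min_ia_i$. Stop runs that exceed the bound on the number of rounds, and keep the best allocation.
\end{proof}

\begin{corollary}\label{cor:mnw}
There is an absolute constant $C'$ with the following property. If agents have $k$-step valuations and some allocation gives each agent $i$ utility at least $C'k^3a_i\log^5M$, then we can compute in polynomial time, with high probability, an allocation of Nash welfare at least $(1-1/e+\frac{c}{4k})\OPT$.
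\end{corollary}
\begin{proof}
Rescale so that $a_i=1$. Put $\epsilon=c/(4k)$, $b=Ck\log^5M$ and $C'=16C/c^2$, so the assumed allocation gives everyone at least $b/\epsilon^2$. Play it with probability $\epsilon$ and an MNW allocation otherwise. The resulting attainable vector has coordinates at least $b/\epsilon$ and geometric mean at least $(1-\epsilon)\OPT$.

Guess $w\in[(1-\epsilon)^2\OPT,(1-\epsilon)\OPT]$, and let $\U$ consist of the vectors in $[b/\epsilon,m]^n$ with geometric mean at least $w$. Theorem \ref{thm:main} gives $v_i(X_i)\ge(1-1/e+c/k-\epsilon)u_i$ for some $u\in\U$. The total loss in the ratio is at most $3\epsilon$.
\end{proof}

\subsection{Finding Pairs Worth Coupling}

Fix $v$, $x$ and a bundle $Y$ against which we compare. The \emph{slack} of a set $S$ is $s(S)=\tau_S(\one_Y)-v(Y)\ge0$. Write
\[
D_p(R,Z)=v(p\mid R)-v(p\mid R\cup Z)
\]
for the drop that $Z$ causes in the marginal value of $p$. By the definition of slack,
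\begin{equation}\label{eq:mass}
\sum_{p\in Y}D_p(R,Z)=v(Z\mid R)+s(R)-s(R\cup Z).
\end{equation}
When slack is small, a drop that occurs late also occurs early.

\begin{lemma}\label{lem:early}
If $R\subseteq W$, then $\sum_{p\in Y}\big(D_p(W,Z)-D_p(R,Z)\big)^+\le s(W)+s(R\cup Z)$.
\end{lemma}
\begin{proof}
Let $P$ be the set of $p\in Y$ with a positive term. Define $\psi(S)=v(S\cup(Y\setminus P))$ and
\[
\varphi(S)=\psi(S)+\sum_{p\in P}v(p\mid S)-v(Y).
\]
Submodularity gives $0\le\varphi(S)\le s(S)$, and $\sum_{p\in P}D_p(S,Z)=\psi(Z\mid S)+\varphi(S)-\varphi(S\cup Z)$ for every $S$. Subtract this identity for $S=R$ from the one for $S=W$, and use $\psi(Z\mid W)\le\psi(Z\mid R)$.
\end{proof}

The next lemma says that a rare event which grows slowly is often caused by a single item. It is proved in Appendix \ref{app}. Let $Z^{(r)}$ denote the union of $r$ independent copies of a random set $Z$.

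\begin{lemma}\label{lem:booster}
Let $Z$ contain items independently, and let $\B$ be an upward-closed family with $\alpha=\Pr[Z\in\B]\le\gamma$ and $\Pr[Z^{(r)}\in\B]\le r^2\alpha/2$. Call $q$ a \emph{booster} if $\Pr[Z\cup q\in\B]\ge\gamma$. Then $Z$ contains a booster with probability at least $\gamma\alpha$.
\end{lemma}

Now let $R$ be any random set. Let $Z,Z'$ be independent copies of $\Pi_h$, independent of $R$, and put $U=R\cup Z$. Define
\[
K_{pq}=\big(v(p\mid U\cup Z')-v(p\mid U\cup q)\big)^+.
\]
This is a lower bound on $v(p\mid B)-v(p\mid B\cup q)$ for every $U\subseteq B\subseteq U\cup Z'$. For $z\in[0,1]^O$, let
\[
\Lambda_R(z)=\max\Big\{\sum_{p,q}y_{pq}\,\E K_{pq}\ :\ 0\le y_{pq}\le hz_px_q,\ \ \sum_qy_{pq}\le z_p,\ \ \sum_py_{pq}\le x_q\Big\}.
\]
This linear program does not depend on $Y$. Call $p$ \emph{quiet} for $R$ if $\Pr[v(p\mid U\cup Z')<v(p\mid R)]\le\eta$. For $\theta>0$, let
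\[
\B_{p,\theta}=\{Z_0\subseteq O:\Pr\nolimits_R[D_p(R,Z_0)>\theta]>\kappa\},
\qquad
\mathcal{A}_R=\sum_{\text{quiet }p\in Y}\int_0^\infty\Pr[Z\in\B_{p,\theta}]\,d\theta .
\]

\begin{lemma}\label{lem:pairs}
$\E s(R)+\E s(U)+\Lambda_R(\one_Y)\ \ge\ \eta\big(\mathcal{A}_R-\kappa\,\E v(Z\mid R)\big)$.
\end{lemma}
\begin{proof}
Write $\mu=\E v(Z\mid R)$ and $\alpha_{p,\theta}=\Pr[Z\in\B_{p,\theta}]$. For quiet $p$, Markov's inequality gives $\alpha_{p,\theta}\le\eta/\kappa\le\gamma$. By Markov's inequality again and \eqref{eq:mass},
\[
\sum_{p\in Y}\int_0^\infty\Pr[Z^{(r)}\in\B_{p,\theta}]\,d\theta\le\frac1\kappa\sum_{p\in Y}\E D_p(R,Z^{(r)})\le\frac{r\mu+\E s(R)}\kappa .
\]
Hence the pairs $(p,\theta)$ with $\Pr[Z^{(r)}\in\B_{p,\theta}]>r^2\alpha_{p,\theta}/2$ contribute at most $\kappa\mu+\E s(R)$ to $\mathcal{A}_R$. Lemma \ref{lem:booster} applies to all the other pairs with $p$ quiet.

Let $w_{pq}$ be the largest $w\ge0$ with $\Pr[K_{pq}\ge w]\ge\zeta$, so that $\E K_{pq}\ge\zeta w_{pq}$. If $q$ is a booster for $\B_{p,\theta}$, then $v(p\mid R)-v(p\mid U\cup q)>\theta$ with probability at least $\gamma\kappa=2\zeta$. If $p$ is also quiet, it follows that $K_{pq}>\theta$ with probability at least $2\zeta-\eta\ge\zeta$, and so $w_{pq}\ge\theta$.

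Draw another independent copy $Z^*$ of $\Pi_h$. For $p\in Y$, let $q(p)$ maximize $w_{pq}$ over $q\in Z^*$; all sums below are empty if $Z^*$ is empty. Integrating the conclusion of Lemma \ref{lem:booster} over $\theta$ gives
\begin{equation}\label{eq:boost}
\E\sum_{p\in Y}w_{p,q(p)}\ge\gamma\big(\mathcal{A}_R-\kappa\mu-\E s(R)\big).
\end{equation}

It remains to stop too many $p$ from choosing the same $q$. Order $Y$, and let $U_p$ be $U$ together with the items of $Y$ before $p$. Put
\[
d_p=v(p\mid U)-v(p\mid U_p),\qquad \iota_{pq}=v(q\mid U_p)-v(q\mid U_p\cup p).
\]
Then $\sum_pd_p=\sum_pv(p\mid U)-v(Y\mid U)\le s(U)$. Since $v$ is $k$-step, each $q$ has $\iota_{pq}>0$ for at most $k$ items $p$. Moreover $\iota_{pq}=v(p\mid U_p)-v(p\mid U_p\cup q)$, so $K_{pq}\le d_p+\iota_{pq}$. Consequently
\[
\min\{K_{pq},w_{pq}\}\le d_p+w_{pq}\,\one[\iota_{pq}>0].
\]
Let $y_{pq}$ be the probability that $q(p)=q$ and $\iota_{pq}>0$, with $y_{pq}=0$ for $p\notin Y$. Since $Z^*$ is independent of $(R,Z,Z')$, the last inequality gives
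\[
\sum_{p,q}y_{pq}w_{pq}\ge\zeta\,\E\sum_{p\in Y}w_{p,q(p)}-\E s(U).
\]
Also $y_{pq}\le hx_q$, $\sum_qy_{pq}\le1$ and $\sum_py_{pq}\le khx_q\le x_q$. Thus $y$ is feasible and $\Lambda_R(\one_Y)\ge\zeta\sum y_{pq}w_{pq}$. Combine this with \eqref{eq:boost} and $\eta=\zeta^2\gamma$.
\end{proof}

\subsection{Finding a Plan}

\begin{proof}[Proof of Lemma \ref{lem:plan}]
We argue with exact expectations; sampling errors fit into the additive terms of (a) and (b). Let $g=G(1)$ and $F_0(z)=\E\,\tau_{\Pi_1}(z)$. Then $F_0(\one_Y)\ge v(Y)$ and $F_0(x)=g+G'(1)\le2g$. The two cases below overlap, so estimates suffice to select one that applies.

\medskip\noindent\textbf{Case 1: $G'(7/8)\le g/2$ or $g\le1/4$.}
Take empty graphs and $F=\frac23F_0$. Then $F(x)\le g+\frac1{12}$, and both claims hold for small $c_1$ because $\frac23>1-\frac1e$.

\medskip\noindent\textbf{Case 2: $G'(7/8)\ge g/4$.}
We choose the graphs at random, and expectations include this randomness. Let $S_0=\emptyset$ and $S_\ell=S_{\ell-1}\cup\Pi_{3h}\cup C_\ell$. The plan's bundle is distributed as $S_L\cup\Pi_{103/128}$. Let
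\[
R_\ell=S_{\ell-1}\cup\Pi_{t_\ell},\qquad U_\ell=R_\ell\cup\Pi_h,\qquad \Lambda_\ell=\Lambda_{R_\ell},
\]
where the $t_\ell$ are independent and uniform in $[0,h]$. For $\ell=1,\dots,L$ in turn, compute an optimal solution $y$ for $\Lambda_\ell(x)$. Put each edge $pq$ into $H_\ell$ independently with probability $y_{pq}/(hx_px_q)$, or $0$ if $x_px_q=0$.

\medskip\noindent\emph{The gain from coupling.}
Suppose that $C_\ell$ is added to $U_\ell$. We claim that using couples, instead of independent coins for all tokens of index $\ell$, gains at least $h\Lambda_\ell(x)/512$ in expectation.

Condition on the edge $pq$, a left token for $p$ and a right token for $q$. By the degree constraints on $y$, each of these tokens has at most $(1+h)/8$ other neighbors in expectation. So they form a couple with probability at least $1/2$. Given this event, the other tokens form a Poisson process whose items are dominated by $\Pi_h$. Switch the couples one at a time and apply \eqref{eq:couple}. The total gain is at least
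\[
\sum_{p,q}\Big(\frac h8\Big)^2x_px_q\cdot\frac{y_{pq}}{hx_px_q}\cdot\frac12\cdot\frac{\E K_{pq}}4=\frac{h\Lambda_\ell(x)}{512}.
\]

\medskip\noindent\emph{A lower bound on the plan's value.}
Consider three processes $A^0_t,A^1_t,A^2_t$ on $t\in[0,1]$.
\begin{itemize}
\item The process $A^0_t$ uses Poisson arrivals throughout.
\item The process $A^1_t$ begins with $L$ blocks. Block $\ell$ runs ordinary arrivals for time $3h$. It then adds the independently kept tokens of index $\ell$ over time $h/8$, and finally switches instantly to the coupled coins. After the blocks, ordinary arrivals fill the remaining time.
\item The process $A^2_t$ is the same, except that block $\ell$ inserts its tokens and the switch after $t_\ell+h$ of its ordinary time.
\end{itemize}
The last two processes end with the plan's bundle, and the first ends with no greater expected value. Between switches, \eqref{eq:ode} holds. Each switch has non-negative expected gain, and in $A^2$ the $\ell$-th switch gains at least $h\Lambda_\ell(x)/512$. We average the three resulting bounds and use $e^{t-1}\ge1/3$. The plan's value is at least $\Gamma(x)$, where
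\[
\Gamma(z)=\frac13\sum_{j=0}^2\int_0^1e^{t-1}\,\E\,\tau_{A^j_t}(z)\,dt+\frac h{4608}\sum_{\ell}\Lambda_\ell(z).
\]

\medskip\noindent\emph{Evaluating $\Gamma$ at a bundle.}
Fix $Y$, and put
\[
\sigma=\int_0^1\E s(\Pi_t)\,dt,\qquad J_\ell=\E s(R_\ell)+\E s(U_\ell)+\Lambda_\ell(\one_Y).
\]
The first $2h$ time units of block $\ell$ in $A^1$ carry total slack $h\,\E s(R_\ell)+h\,\E s(U_\ell)$. All slack is non-negative, so
\begin{equation}\label{eq:gamma}
\Gamma(\one_Y)\ge\Big(1-\frac1e\Big)v(Y)+\frac1{4608}\Big(\sigma+h\sum_\ell J_\ell\Big).
\end{equation}
We show that the last bracket is at least $\eta hg/512$.

All tokens and ordinary arrivals used in $S_L$ have total intensity $\frac{13}4Lh\,x\le x/4$. We can therefore realize $R_\ell$ as a subset of a copy $\hat R$ of $\Pi_{1/4}$. Independently, let $Z=\Pi_h$ and $R'=\Pi_t$ with $t$ uniform in $[\frac14,\frac12]$. Put $W=\hat R\cup R'$, whose law does not depend on $\ell$.

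Each of $R'$, $R'\cup Z$, $W$ and $W\cup Z$ is a copy of $\Pi_t$ with $t$ uniform on an interval of length $\frac14$ inside $[0,\frac78]$. So each has expected slack at most $4\sigma$. Let $\mu_p=\E D_p(W,Z)$. Concavity gives $g/4\le G'(t)\le4g$ on $[\frac14,\frac78]$, and hence \eqref{eq:mass} gives
\begin{equation}\label{eq:two}
\sum_{p\in Y}\mu_p\ge\frac{hg}4-4\sigma,\qquad \sum_{p\in Y}\E D_p(R',Z)\le4hg+4\sigma.
\end{equation}

Given $Z$, the sets $R_\ell$ and $R'$ are independent. Define $\B_{p,\theta}$ from $R_\ell$. Splitting according to whether $Z\in\B_{p,\theta}$, and integrating over $\theta$, we get
\[
\E\min\{D_p(R_\ell,Z),D_p(R',Z)\}\le\int_0^\infty\Pr[Z\in\B_{p,\theta}]\,d\theta+\kappa\,\E D_p(R',Z).
\]
Apply Lemma \ref{lem:early} to $R_\ell\subseteq W$ and to $R'\subseteq W$. Summed over any subset of $Y$, the left side falls short of $\sum\mu_p$ by at most $\E s(U_\ell)+12\sigma$. With \eqref{eq:two}, this yields
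\[
\mathcal{A}_{R_\ell}\ge\sum_{p\in Y\text{ quiet for }R_\ell}\mu_p-\E s(U_\ell)-16\sigma-4\kappa hg.
\]

If $p$ is not quiet for $R_\ell$, its marginal value drops between $S_{\ell-1}$ and $S_{\ell-1}\cup\Pi_{3h}$ with probability more than $\eta$. These sets lie on one chain, along which there are at most $k$ drops. So $p$ fails to be quiet for at most $k/\eta\le L/2$ indices $\ell$. Also, telescoping gives $\sum_\ell\E v(Z\mid R_\ell)\le\E v(S_L)\le g$. Summing Lemma \ref{lem:pairs} over $\ell$, with $Lh=\frac1{16}$, gives
\[
\sum_\ell J_\ell\ge\eta\Big(\frac g{128}-18L\sigma-\sum_\ell\E s(U_\ell)-\frac{5\kappa g}4\Big).
\]
Therefore $2\sum_\ell J_\ell+18L\sigma\ge\eta g/256$. Multiplying by $h/2$ proves the claim. By \eqref{eq:gamma}, there is an absolute constant $c_0>0$ such that
\[
\Gamma(\one_Y)\ge(1-1/e)\,v(Y)+c_0g/k\qquad\text{for every }Y.
\]

\medskip\noindent\emph{The affine function.}
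Dualize the constraints $\sum_py_{pq}\le x_q$ in $\Lambda_\ell(x)$, with optimal multipliers $\beta_q\in[0,1]$. For every $z$,
\[
\Lambda_\ell(z)\le\sum_q\beta_qx_q+\sum_pz_p\max\Big\{\sum_q\xi_q(\E K_{pq}-\beta_q):0\le\xi_q\le hx_q,\ \sum_q\xi_q\le1\Big\},
\]
with equality at $z=x$. Substituting these bounds gives an affine function $\hat\Gamma\ge\Gamma$ with $\hat\Gamma(x)=\Gamma(x)$. Set
\[
F=\hat\Gamma-\frac{c_0g}k+\frac{c_0}{2k}F_0 .
\]
Then $F(x)\le\Gamma(x)$, and (a) holds with $c_1=c_0/2$.

Finally, we fix the graphs. Each load is a sum of independent terms in $[0,1]$ with mean at most $1$. So all loads are $O(\log M)$ except with probability $M^{-10}$. The value given the graphs lies in $[0,m]$, and hence is at least its mean minus $\frac14$ with probability $\Omega(1/m)$. Sampling polynomially many choices and estimating their values produces a plan satisfying (b).
\end{proof}

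\subsection{Executing All Plans at Once}

We use the following concentration bound \cite{BLM}. Suppose that each of several independent coins supplies at most one item to a bundle, the rest of which is fixed, and that $\max_ov(o)\le1$. By submodularity, the value added by the coins is self-bounding. Hence the bundle's value $f$ satisfies
\begin{equation}\label{eq:self}
\Pr[f\le\E f-t]\le\exp\big(-t^2/(2\,\E f)\big).
\end{equation}
A plan's bundle is concentrated as well; the proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:conc}
With probability at least $1-M^{-6}$, a plan of value $V$ generates a bundle worth at least $V-O(\sqrt V\log^{5/2}M+\log^3M)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Fix an item, and abbreviate agent $i$'s share of it by $x_i$. Let $\beta=1/64$. In her plan, the item has a Poisson number of tokens with mean $\beta x_i$, and a Poisson number of ordinary arrivals with mean $(1-\beta/2)x_i$. We distinguish three disjoint events:
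\begin{itemize}
\item \emph{single}: one token and no ordinary arrival, with probability $b_i=\beta x_ie^{-(1+\beta/2)x_i}$;
\item \emph{multiple}: a token and some further token or arrival, with probability $f_i$;
\item \emph{plain}: an ordinary arrival and no token, with probability $\pi_i$.
\end{itemize}
These probabilities satisfy
\begin{equation}\label{eq:room}
\frac{b_i}2+f_i+\pi_i=1-\Big(1+\frac{\beta x_i}2\Big)e^{-(1+\beta/2)x_i}\le1-e^{-x_i}+\frac{\beta^2x_i^2}8\le x_i-\frac{x_i^2}4 .
\end{equation}
Put $\delta=\sum_i(b_i/2+f_i)\le\beta$ and $y_i=\pi_i/(1-\delta-b_i/2)\le2x_i$. Then $(1-\delta)y_i\le\pi_i+\beta x_i^2$, so \eqref{eq:room} gives $\sum_iy_i\le1$.

Independently for each item, choose at most one \emph{holder}, who is agent $i$ with probability $b_i+f_i\le\beta x_i$. Independently, choose at most one \emph{heir}, who is agent $i$ with probability $y_i$. The holder draws her tokens and arrivals for the item, conditioned on having a token. Other agents have no tokens for it.

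Every agent now forms couples and flips coins according to her plan. A holder takes a multiple item regardless of the coins, and takes a single item if its token is kept. An item not taken by a holder goes to its heir. Items that remain, or whose heir is their own holder, are allocated arbitrarily and ignored in the analysis.

Fix agent $i$, and first imagine that all other agents keep their tokens independently. She then inherits an item that she does not hold with probability $y_i(1-\delta-b_i/2)=\pi_i$. These events are disjoint from her single and multiple events, and different items are independent. So her imagined bundle contains a set distributed exactly as her plan's bundle.

Let $\mathcal{E}$ record the holders, heirs, tokens and arrivals, but not the coins. By Lemma \ref{lem:conc} and Markov's inequality, with probability at least $1-M^{-4}$ over $\mathcal{E}$, her imagined bundle misses the bound of that lemma with conditional probability at most $M^{-2}$. Its conditional expected value is then at least that bound minus $1$.

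Now restore the other agents' couples one at a time. A couple supplies at most two possible inheritances to $i$. If it supplies two, then exactly one of them occurs. By \eqref{eq:couple}, her conditional expected utility does not decrease. Given $\mathcal{E}$, each actual coin supplies at most one item to her, so \eqref{eq:self} applies, with failure probability $M^{-4}$. A union bound over the agents completes the proof.
\end{proof}

\section{The Lower Bound: \texorpdfstring{$1-1/e+O(1/k)$}{1-1/e+O(1/k)}}

\begin{theorem}\label{thm:lower}
For every integer $d\ge1$ there is a constant $C_d$ such that the following holds for every $k$ and every function $\phi$. No randomized algorithm making at most $\phi(k)(n+m)^d$ value queries achieves expected ratio $1-1/e+C_d/k$ on $k$-step instances, for Nash, egalitarian or utilitarian welfare.

This holds on arbitrarily large instances where $m\le kn^3$, all $a_i\le1$, some allocation gives every agent at least $n^2$, and the marginal values lie in a set of size $O(k^2)$ depending only on $k$ and $d$.
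\end{theorem}

On these instances the additive term of Corollary \ref{cor:mew} is negligible, and the hypothesis of Corollary \ref{cor:mnw} holds for large $n$.

\begin{proof}
Let $j=3d+2$ and $C_d=(j+4)^2$. If $k<j+4$, the stated ratio exceeds $1$. Otherwise put $b=\lfloor(k-j-1)/3\rfloor\ge1$, so that $3b+j+1\le k\le(j+6)b$.

Let $\lambda(y)=(1+1/b)^{-y}$ for integers $0\le y\le b+j$. Let $\lambda$ then fall linearly to $0$ at $y=2b+j$ and stay there. The decrements $\Delta(y)=\lambda(y)-\lambda(y+1)$ are non-increasing, and $b\Delta(y)\ge\lambda(y+1)$. For a set $P$ of $b+j$ items, define
\[
f_P(S)=b-(b-x)\lambda(y),\qquad\text{where }x=(|S\cap P|-j)^+\text{ and }y=|S|-x.
\]
A new item has marginal value $\lambda(y)$ if it lies in $P$ and $|S\cap P|\ge j$. Otherwise it has marginal value $(b-x)\Delta(y)$.

Both expressions lie in $[0,1]$ and are non-increasing as $S$ grows. When an item of $P$ passes from the second expression to the first, $y$ increases, and $b\Delta(y)\ge\lambda(y+1)$ shows that its marginal value does not rise. So $f_P$ is monotone and submodular. Along a chain, an item's marginal value changes only when that item is added or when $(x,\min\{y,2b+j\})$ changes. Hence $f_P$ is $k$-step, and it has $O(k^2)$ marginal values. Moreover, $f_P(P)=b$, and $f_P(S)$ equals
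\[
f_0(S)=b\,(1-\lambda(|S|))
\]
whenever $|S\cap P|\le j$ or $|S|\ge3b+j$.

Take $n^2$ disjoint groups of $n(b+j)$ items. Partition each group uniformly at random into $n$ sets of size $b+j$, one per agent. An agent's valuation is the sum, over the groups, of $f_P$ applied to her items in that group, where $P$ is her set in it. This valuation is $k$-step. The hidden partition gives everyone utility $n^2b$, which is the maximum possible.

Fix the algorithm's random bits and answer its queries using $f_0$ in every group. Count its $n$ output bundles as additional queries. In a given group, a given answer is incorrect with probability at most $(k/n)^{j+1}$. There are $O(n^{3d+2})$ pairs of a query and a group, with a constant depending on $k$, $d$ and $\phi$. So with probability $1-o(1)$ as $n\to\infty$, all answers are correct and the algorithm runs identically on the true instance.

In that event, convexity of $\lambda$ bounds the average utility by
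\[
n^2b\,(1-\lambda(b+j))\le n^2b\Big(1-\frac1e+\frac jb\Big)\le n^2b\Big(1-\frac1e+\frac{j(j+6)}k\Big).
\]
Nash and egalitarian welfare are at most the average utility, and $j(j+6)<C_d$.
\end{proof}

\section{Conclusions and Future Work}

Three values already make fair allocation APX-hard, but no fixed number of non-negative values makes it as hard to approximate as the general submodular problem when items are small. In that regime, the advantage over $1-1/e$ that can be given to all agents with $k$-step valuations is $\Theta(1/k)$, provided the degree of the running time is independent of $k$.

Three questions remain. First, can the additive loss be made independent of $n$ and $m$? Second, in terms of the number of distinct values, the advantage lies between $\Omega(1/|A|)$ and $O(1/\sqrt{|A|})$; what is its true order? Third, our lower bound weakens as the degree of the running time grows, so algorithms running in time $m^{f(k)}$ may do better. Our proofs rely on monotonicity and do not address mixed manna.

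\appendix
\section{Other Proofs from Section \ref{sec:alg}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:booster}]
Assume $\alpha>0$. Let $h_q=\Pr[q\in Z]$, and let $f$ be the indicator of $Z\in\B$. Expand $f$ in the orthonormal product basis. Its squared weight in degree one is
\[
W_1=\sum_qh_q(1-h_q)I_q^2,\qquad\text{where }I_q=\Pr[Z\cup q\in\B]-\Pr[Z\setminus q\in\B].
\]
Let $Z$ be one of the copies forming $Z^{(r)}$, and put $\bar f=\E[f\mid Z^{(r)}]$. The squared correlation between $q\in Z$ and $q\in Z^{(r)}$ is the ratio of the odds of these events, which is at most $1/r$. Conditioning therefore multiplies the squared weight in degree $j$ by at most $r^{-j}$. This gives
\[
\E\bar f^2\le\alpha^2+W_1/r+\alpha/r^2 .
\]
On the other hand, $\bar f$ has mean $\alpha$ and vanishes unless $Z^{(r)}\in\B$. By Cauchy--Schwarz, $\E\bar f^2\ge2\alpha/r^2$. Hence $W_1\ge\alpha/r-r\alpha^2\ge\alpha/(2r)$.

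Let $\chi=\sum_qI_q(\one[q\in Z]-h_q)$, where the sum is over the items that are not boosters. These have $I_q<\gamma$. Put $w=\E\chi^2=\E[f\chi]\le\alpha\le\gamma$. Then $\E\chi^4\le3w^2+\gamma^2w\le4\gamma w$. H\"older's inequality gives $w\le\alpha^{3/4}(4\gamma w)^{1/4}$, that is,
\[
w\le(4\gamma)^{1/3}\alpha=\frac{\alpha}{4r}.
\]
So the boosters carry at least $\alpha/(4r)$ of $W_1$, and their probabilities $h_q$ sum to at least this much. Thus $Z$ contains a booster with probability at least $1-e^{-\alpha/(4r)}\ge\alpha/(8r)\ge\gamma\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Mark each token with a fair coin, and let the left token's coin decide a couple. The marked tokens form a finite Poisson process $\xi$ with some intensity measure $\nu$. Let $f(\xi)$ be the bundle's value averaged over the ordinary arrivals, so that $\E f=V$.

We use the moment inequality of \cite[Theorem 2]{BBLM}. For a function $f$ of independent variables and $j\ge2$, it gives $\|f-\E f\|_j\le O(\sqrt j)\,\|Q\|_{j/2}^{1/2}$. Here $Q$ is the sum, over the variables, of the conditional mean squared change in $f$ when that variable is resampled. Approximate $\xi$ by independent Bernoulli variables and pass to the limit. As $f$ is bounded, the inequality holds with
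\[
Q=\sum_{z\in\xi}\big(f(\xi)-f(\xi-z)\big)^2+\int\big(f(\xi+z)-f(\xi)\big)^2\,d\nu(z).
\]

Give a token for item $o$ the weight $\E\, v(o\mid\Pi_{127/128})\le1$. Changing whether a token is kept changes $f$ by at most its weight. The total weight $T$ of all tokens has mean $G'(127/128)/64\le G(1)\le V$.

Let $D$ be $2$ plus the maximum, over all vertices of the graphs $H_\ell$, of the vertex's load plus the number of tokens at its neighbors. Adding or removing a token $z$ affects only $z$ and the tokens within distance two of it. There are $O(D^2)$ of these. By Cauchy--Schwarz, the squared change in $f$ is $O(D^2)$ times their total weight. Each token of $\xi$ is within distance two of $O(D^2)$ tokens of $\xi$, and of a set of potential new tokens of $\nu$-measure $O(D^2)$. Therefore
\[
Q\le O(D^4)\,(T+\E T).
\]

Take $j$ to be a large constant multiple of $\log M$. Loads are $O(\log M)$ and there are $O(m^2)$ vertices, so Poisson tail bounds give $\|D\|_{4j}=O(\log M)$ and $\|T\|_j=O(V+\log M)$. By H\"older's inequality,
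\[
\|f-\E f\|_j=O\big(\log^{5/2}M\,\sqrt{V+\log M}\big).
\]
Markov's inequality bounds the deviation of $f$ by $e$ times this quantity, except with probability $e^{-j}$. Finally, condition on $\xi$ and apply \eqref{eq:self} to the ordinary arrivals.
\end{proof}

\end{document}
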